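# The cost of triangular identification in sparse factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much sparsity is lost when a factor loading matrix is rotated into lower triangular form under the most favourable ordering of the variables. With two factors nothing is lost. With $m\ge3$ factors, a fraction $1/m$ of the zeros can always be kept, and this bound is sharp. When each of $p$ variables loads on $k\ge3$ random factors, we find the exact order of the loss and show that it is negligible if and only if $p\gg m^{k/2}$. When each loading is nonzero with a fixed probability, the number of factors that can be kept is only logarithmic in $p/m$, with an explicit constant. We derive the consequences for estimators that impose the triangular form.

## 1 Introduction

An orthogonal factor model writes the covariance matrix of $p$ variables as $\Sigma=\Lambda\Lambda^\top+\Psi$, with a $p\times m$ loading matrix $\Lambda$ and a diagonal $\Psi$. The data determine $\Lambda$ at best up to a rotation, and two devices are commonly used to select one. The first is sparsity, which ties each factor to a recognizable group of variables. The second is the restriction of Anderson and Rubin (1956), under which the top $m\times m$ block of $\Lambda$ is lower triangular. Geweke and Zhou (1996) and Lopes and West (2004) adopted it for Bayesian inference, and Bai and Li (2012) for maximum likelihood in high dimension.

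Recent work on sparse models lets the triangular block occupy any rows. Frühwirth-Schnatter et al. (2023) introduced generalized lower triangular (GLT) structures and proved that every loading matrix of full rank can be rotated into one. Sturma et al. (2025) use a corresponding condition on the zero pattern to study identifiability, and Bilkhu and Jeganathan (2026) compare fixed and free positions of the block by simulation. Poignard and Terada (2023) minimize a penalized loss over all matrices that become triangular after a row permutation. They assume that the sparsest loading matrix lies in this set.

Such a restriction excludes no covariance matrix, but it may exclude its sparse representation. Section 4 gives a $60\times3$ matrix with 60 zeros whose triangular rotations have at most 23 zeros, whatever the ordering. Other zero patterns can also identify the loadings (Cui and Xu, 2025), so the loss is not inherent to identification. To our knowledge, its size has not been studied.

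A related literature concerns sparse matrix factorizations. Coleman et al. (1986), Hare et al. (1993) and Pothen (1993) determined the zero patterns of the QR factors of a given matrix. Lipton et al. (1979) showed that Gaussian elimination on most sparse square systems creates quadratically many nonzero entries. In those problems the vectors to be eliminated are given. Here the $m$ pivots are selected among $p$ rows, and this freedom changes the order of the answer. Uniqueness of the sparsest representation of a random sparse matrix is known from dictionary learning (Spielman et al., 2012); we include the short argument needed for our designs.

In this paper, we compare the sparsest triangular rotation with the sparsest rotation. Our contributions are a sharp worst-case bound for every $m$, matching upper and lower bounds in two random designs with a growing number of factors, and their consequences for estimation.

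Section 2 sets up the problem and treats the worst case. Section 3 states the asymptotic results, Section 4 gives two illustrations, and Section 5 concludes. The proofs are in the Appendices.

***Notations.*** We write $[m]=\{1,\dots,m\}$ and $e_1,\dots,e_m$ for the coordinate vectors. The number of nonzero entries of $A$ is $\|A\|_0$, and its Frobenius and spectral norms are $\|A\|_F$ and $\|A\|_{\rm op}$. The sets of orthogonal and of signed permutation matrices are $\mathcal O(m)$ and $\mathcal P(m)$. We write $X\asymp_p Y$ if $X/Y$ and $Y/X$ are both $O_p(1)$, and "w.h.p." for "with probability tending to one".

## 2 The framework

Let $X_t=\Lambda F_t+\epsilon_t$, $t=1,\dots,n$, where the centered vectors $F_t$ and $\epsilon_t$ are uncorrelated, $\mathrm{Var}(F_t)=I_m$, and $\mathrm{Var}(\epsilon_t)=\Psi$ is diagonal and positive definite. Row $i$ of $\Lambda$ is $\lambda_i^\top$, with support $S_i\subseteq[m]$. A *rotation* of $\Lambda$ is a matrix $\Lambda Q$ with $Q=(q_1,\dots,q_m)\in\mathcal O(m)$.

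A $p\times m$ matrix $L$ is *triangular* if there are distinct rows $i_1,\dots,i_m$, the *pivots*, such that $L_{i_j,l}=0$ whenever $l>j$. Let $\mathcal T$ be the set of triangular matrices, and $\Theta$ the subset for which the pivots can be chosen with all $L_{i_j,j}>0$. The set $\Theta$ is the parameter space of Poignard and Terada (2023). It contains every ordered GLT matrix, and its closure is $\mathcal T$ up to column signs.

For $\Lambda$ of rank $m$, define
$$
s=\min_{Q\in\mathcal O(m)}\|\Lambda Q\|_0,\qquad s^\triangle=\min_{Q\in\mathcal O(m):\ \Lambda Q\in\mathcal T}\|\Lambda Q\|_0 .
$$
The corresponding numbers of zeros are $z=pm-s$ and $z^\triangle=pm-s^\triangle$. If $q_j=\pm e_a$, the rotated factor $q_j^\top F_t$ is a true factor up to sign. We let $f^\triangle$ be the largest number of such columns among all $Q$ with $\Lambda Q\in\mathcal T$. Our impossibility results hold over $\mathcal T$ and our constructions lie in $\Theta$, so the bounds on $s^\triangle$, $z^\triangle$ and $f^\triangle$ apply to both sets.

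**Proposition 2.1.** *Let $\Lambda$ have rank $m$.*

*(i) The rotations of $\Lambda$ in $\Theta$ all agree up to signed column permutations if and only if some rotation of $\Lambda$ has at most one nonzero entry per row.*

*(ii) If $m\le2$, then $s^\triangle=s$.*

*(iii) For every $m$, $z^\triangle\ge z/m$. For $\ell\ge m\ge3$, there is a matrix with $m\ell$ rows for which $z=m\ell$ and $z^\triangle\le\ell+(m-1)^2$.*

By (i), once the ordering is free, triangularity alone removes the rotational indeterminacy only under perfect simple structure. By (iii), the constant $1/m$ cannot be improved.

We use the following two conditions below.

**Assumption 1.** After deletion of any row of $\Lambda$, two disjoint submatrices of rank $m$ remain.

**Assumption 2.** Given the supports $S_1,\dots,S_p$, the nonzero entries of $\Lambda$ have a joint density.

Under Assumption 1, if $LL^\top+\Phi=\Sigma$ with $L\in\mathbb R^{p\times m}$ and $\Phi$ diagonal, then $L$ is a rotation of $\Lambda$ (Anderson and Rubin, 1956, Theorem 5.1). Assumption 2 rules out accidental cancellations.

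The penalized estimator of Poignard and Terada (2023) minimizes
$$
\mathbb L_n(LL^\top+\Phi)+\sum_{i,a}\mathrm{pen}(|L_{ia}|,\gamma_n) \tag{2.1}
$$
over $L\in\Theta$ and positive diagonal $\Phi$. Here $\mathbb L_n(M)$ is $\mathrm{tr}(\widehat S_nM^{-1})+\log|M|$ or $\|\widehat S_n-M\|_F^2$, with $\widehat S_n=n^{-1}\sum_tX_tX_t^\top$. The penalty is the SCAD of Fan and Li (2001) or the MCP of Zhang (2010). Both are continuous and satisfy $0\le\mathrm{pen}(x,\gamma)\le c_0\gamma^2$, with equality on the right for $x\ge c_1\gamma$.

## 3 Asymptotic properties

We consider two designs for the supports. In both, $m\to\infty$.

**Assumption 3.** The supports are independent uniform $k$-subsets of $[m]$, where $k\ge3$ is fixed, and $p/(m\log m)\to\infty$.

**Assumption 4.** The entries of $\Lambda$ are nonzero independently, with a fixed probability $\pi\in(0,1)$, and $p/m\to\infty$.

Assumption 3 describes variables that each depend on a few factors. Assumption 4 is the independent version of the arbitrary sparsity pattern simulated by Poignard and Terada (2023). Our main result concerns the first design.

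**Theorem 3.1.** *Under Assumptions 2 and 3, w.h.p. $\Lambda$ satisfies Assumption 1 and is its own unique sparsest rotation, up to signed column permutations. Moreover,*
$$
\frac{s^\triangle}{s}-1\ \asymp_p\ \frac1m+\Big(\frac{m^k}{p^2}\Big)^{1/(k-2)},\qquad m-f^\triangle\ \asymp_p\ 1+\Big(\frac{m^{k-1}}{p}\Big)^{1/(k-2)} .
$$
*In particular, $s^\triangle/s\to1$ in probability if and only if $p/m^{k/2}\to\infty$, and $s^\triangle/s\to\infty$ in probability if and only if $p/m^{k/2}\to0$.*

The exponent has a simple origin. A triangular rotation begins by mixing factors, and it can return to the true ones only after the pivots have spanned some block of factors. The smallest such block has size of order $1+\tau$, where $\tau=(m^{k-1}/p)^{1/(k-2)}$. Mixing it adds about $\tau$ entries to each of about $p\tau/m$ rows, and this matches $s=kp$ when $p\asymp m^{k/2}$. The proof shows that a block of this size exists and that no larger block can be mixed more cheaply.

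In the second design we also obtain the leading constant.

**Theorem 3.2.** *Under Assumptions 2 and 4, w.h.p. $\Lambda$ satisfies Assumption 1 and is its own unique sparsest rotation, up to signed column permutations. With*
$$
u=\frac{\log(p/m)}{\log\{1/(1-\pi)\}},
$$
*we have*
$$
f^\triangle=(1+o_p(1))\min\{m,u\},\qquad \frac{z^\triangle}{z}=(1+o_p(1))\min\Big\{1,\frac um\Big\}+O_p\Big(\frac mp\Big).
$$

Keeping a positive fraction of the zeros therefore requires $p$ to be exponential in $m$. For polynomial $p$, the best ordering keeps only $O(\log m)$ of the true factors.

We now turn to estimation, first in a fixed model.

**Theorem 3.3.** *Fix $(\Lambda,\Psi)$ satisfying Assumption 1, and let $n\to\infty$.*

*(i) Suppose $\widehat\Lambda\in\mathcal T$, $\widehat\Psi$ is diagonal and nonnegative, and $\widehat\Lambda\widehat\Lambda^\top+\widehat\Psi\to\Sigma$ in probability. Then, for some $c>0$, w.h.p. at least $s^\triangle$ entries of $\widehat\Lambda$ exceed $c$ in absolute value.*

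*(ii) Suppose $\widehat S_n-\Sigma=O_p(n^{-1/2})$, $\gamma_n\to0$ and $n\gamma_n^2\to\infty$. Let $(\widehat\Lambda,\widehat\Psi)$ minimize (2.1) to within $o_p(\gamma_n^2)$. Then the distance from $\widehat\Lambda$ to the set of sparsest triangular rotations tends to zero in probability. If the constraint $L\in\Theta$ is dropped, the same holds with the set of sparsest rotations.*

Thus $s^\triangle-s$ is a lower bound on the excess number of selected loadings, for any triangular estimator that is consistent for $\Sigma$.

The preceding results count exact zeros. The next one shows that, in the second design, the loss is also large in squared error. It allows $n$, $p$ and $m$ to grow together.

**Theorem 3.4.** *Suppose Assumption 4 holds with $\log p=o(m)$. Suppose that, given the supports, the nonzero loadings are i.i.d. from a fixed bounded law with mean zero. Let $\widehat\Lambda\in\mathcal T$ be any estimator whose rows satisfy*
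$$
\min_{Q\in\mathcal O(m)}\max_{i\le p}\|\widehat\lambda_i-Q^\top\lambda_i\|_2=o_p(\sqrt m). \tag{3.1}
$$
*Then*
$$
\min_{R\in\mathcal P(m)}\frac{\|\widehat\Lambda-\Lambda R\|_F^2}{\|\Lambda\|_F^2}\longrightarrow2\quad\text{in probability.}
$$

The rows of $\Lambda$ have norm of order $\sqrt m$, so (3.1) asks only that each row be estimated with vanishing relative error, up to a common rotation. Such a triangular estimator has twice the squared error of the zero matrix.

## 4 Illustrations

**An example with three factors.** Let $\Lambda$ have the $p=60$ rows
$$
(0,1,x),\qquad(x,0,1),\qquad(1,x,0),\qquad x=1,\dots,20.
$$
The zeros of a column $\Lambda q$ are the rows lying in the plane $q^\perp$. Two rows from the same group span a coordinate plane. Hence a column has 20 zeros if $q$ is a coordinate direction, and at most 3 otherwise. So $\Lambda$ is the unique sparsest rotation, with $z=60$.

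In a triangular rotation, $q_1$ is proportional to a row. Any two rows have a positive inner product, so the first column has no zero. At most one of $q_2,q_3$ is a coordinate direction. Therefore $z^\triangle\le23$.

**The random design of Poignard and Terada (2023).** Their simulations use $15\%$ nonzero loadings, $m\le4$ and $p\ge60$. In the independent version of this design, every factor has a variable loading on it alone with probability at least
$$
1-m\{1-0.15\cdot0.85^{m-1}\}^{p}>0.98 .
$$
The true matrix is then triangular. Simulations of this size are therefore unlikely to reveal the loss described by Theorem 3.2.

## 5 Discussion and conclusion

A free ordering of the variables does not make triangular identification harmless for sparsity. The loss is negligible when $p\gg m^{k/2}$ if each variable has $k$ loadings, but only for exponentially large $p$ if the density of loadings is fixed. Theorem 3.3(ii) shows that, in a fixed model, the penalty selects a sparsest rotation without the restriction. This supports the practice of Poignard and Terada (2023), whose algorithm searches over all rotations.

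Theorem 3.1 identifies neither the leading constant nor the size of the additional nonzero entries. The range $p=O(m\log m)$ under that design, and oblique rotations, also remain open.

## Appendix A Preliminary results

For a set of rows $I$, let $S(I)=\bigcup_{i\in I}S_i$. For a set of columns $V$, let $N(V)$ be the set of rows whose support meets $V$, and write $N(a)=N(\{a\})$. The *components* of $I$ are the connected components of the hypergraph with edges $S_i$, $i\in I$; they are sets of columns. The support of $q_j$ is $V_j$.

We use three facts about the Gram–Schmidt process.

- Applied to $m$ independent rows, it gives a matrix $Q$ with $\Lambda Q\in\Theta$.
- If $\Lambda Q\in\mathcal T$, then $q_j$ is orthogonal to the first $j-1$ pivots. If the first $j$ pivots are independent, $q_j$ is their $j$-th Gram–Schmidt vector up to sign.
- If the pivots chosen so far span $\mathbb R^T$ and $S_i\setminus T=\{a\}$, then choosing row $i$ next gives the vector $\pm e_a$. We call this a *peeling step*.

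Among rows with nonempty supports, call $I$ *tight* if it is a minimal nonempty set with $|S(I)|\le|I|$. Minimality gives $|S(I)|=|I|$, and Hall's theorem then matches the rows of $I$ to the columns of $S(I)$ through nonzero entries.

**Lemma A.1.** *Under Assumption 2, the following hold almost surely.*

*(i) Every square submatrix whose rows can be matched to its columns through nonzero entries is invertible.*

*(ii) For every $q\ne0$ with support $V$, at most $|V|-1$ rows of $N(V)$ are orthogonal to $q$.*

*Proof.* In (i), the determinant is a nonzero polynomial in the nonzero entries, and there are finitely many submatrices. For (ii), suppose $|V|$ such rows exist. Restricted to the columns $V$, they contain a tight set. By (i), $q$ vanishes on the columns of this set, a contradiction. ∎

Every $Q\in\mathcal O(m)$ has a nonzero term in its determinant, so there is a permutation $\omega$ with $\omega(j)\in V_j$ for all $j$. Lemma A.1(ii) gives
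$$
\|\Lambda q_j\|_0\ge|N(\omega(j))|+|N(V_j)\setminus N(\omega(j))|-(|V_j|-1). \tag{A.1}
$$

The next lemma is a special case of the structure theory of Hare et al. (1993) and Pothen (1993). We give a direct proof.

**Lemma A.2.** *Under Assumption 2, the following holds almost surely. Let $i_1,\dots,i_j$ be distinct rows with nonempty supports, the first $j-1$ containing no tight set. Then the $j$ rows are independent, and their $j$-th Gram–Schmidt vector is nonzero on the whole component of $\{i_1,\dots,i_j\}$ that contains $S_{i_j}$.*

*Proof.* The case $j=1$ is clear. Otherwise let $A$ consist of the first $j-1$ rows. Every nonempty set $I$ of these rows has $|S(I)|>|I|$. By Hall's theorem and Lemma A.1(i), $A$ has full row rank even after deletion of any column.

Put $G=(AA^\top)^{-1}$, $A^+=A^\top G$ and $P=I_m-A^+A$. Their entries are rational functions of the nonzero entries of $A$. No $e_b$ is in the row space of $A$, so $P_{bb}\not\equiv0$. If columns $b$ and $c$ belong to the support of row $i$ of $A$, differentiation gives
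$$
\frac{\partial P_{ab}}{\partial A_{ib}}=-A^+_{ai}P_{bb}-P_{ab}A^+_{bi},\qquad
\frac{\partial A^+_{ai}}{\partial A_{ic}}=-A^+_{ai}A^+_{ci}+P_{ac}G_{ii}.
$$
If $P_{ab}\equiv0$, the first identity gives $A^+_{ai}\equiv0$, and the second gives $P_{ac}\equiv0$. If $a$ and $b$ were connected through rows of $A$, repeating this would give $P_{aa}\equiv0$. Hence $P_{ab}\not\equiv0$ whenever $a$ is equal or connected to $b$.

Every $a$ in the stated component is related in this way to some $b\in S_{i_j}$. So $(P\lambda_{i_j})_a$ is a nonzero rational function of the loadings, and it is almost surely nonzero. ∎

In the next two lemmas, the supports are independent uniform $k$-subsets of $[m]$, and $C$ depends only on $k$. Part (i) of the first is a standard count; see Beame et al. (2002).

**Lemma A.3.** *Consider $p'$ rows. Let $w>0$ and $x=(p'/m)(w/m)^{k-2}$. With probability at least $1-Cx$, every tight set $I$ satisfies:*

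*(i) $|I|>w$;*

*(ii) if $w\ge1$, deleting at most $w$ rows from $I$ always leaves a component with more than $w$ columns.*

*Proof.* The expected number of tight sets of size $v\le w$ is at most
$$
\binom mv\binom{p'}v(v/m)^{kv}\le(e^2x)^v .
$$

Now suppose $|I|=v>w\ge1$ and (ii) fails. Group the remaining components, together with the uncovered columns of $S(I)$, into bins of sizes between $w$ and $3w$. To do so, close each bin when it reaches size $w$, and merge the leftover into the last bin. There are at most $2^v(em/w)^v$ possible lists of bins. There are at most $2^v(ep'/v)^v$ choices of $I$ and of its deleted rows.

A support lies within a single bin with probability at most $y=v(3w)^{k-1}/m^k$. It lies within the union of the bins with probability at most $(v/m)^k\le y(v/w)^{k-1}$. Each choice therefore occurs with probability at most
$$
y^v(v/w)^{(k-1)w}\le y^ve^{(k-1)v}.
$$
Multiplying gives the bound $(C_kx)^v$, where $C_k=4e^{k+1}3^{k-1}$. Summing over $v\ge1$ proves the lemma with $C=2C_k$; the claim is trivial if $C_kx>1/2$. ∎

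The converse uses the planting argument of Mossel et al. (2022). Here a second batch of rows completes the construction, with no logarithmic loss.

**Lemma A.4.** *Let $k\le v\le m$, $p'\ge2m$ and $x=(p'/m)(v/m)^{k-2}$. With probability at least $1-Cx^{-1/2}$, some set of $v$ columns contains at least $v$ of the supports of $2p'$ given rows.*

*Proof.* Give each row a *head*, chosen uniformly from its support. Given $a\in T$ with $|T|=v$, a row has head $a$ and support within $T$ with probability
$$
\rho=\frac1m\binom{v-1}{k-1}\Big/\binom{m-1}{k-1}\ge\frac1m\Big(\frac v{km}\Big)^{k-1}.
$$
Thus $(p'-v)\rho\ge\theta v/m$, where $\theta=x/(2k^{k-1})$. We may assume $\theta\ge6e$.

Let $W$ denote the supports and heads of the first $p'$ rows. A *configuration* is a $v$-set $T$ with an injection $\phi:T\to[p']$. It is *realized* if, for every $a\in T$, row $\phi(a)$ has head $a$ and support within $T$. Let $Z(W)$ count the realized configurations. Its mean is $\mu=\binom mv(p')_v\rho^v$, where $(p')_v$ is the falling factorial.

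Draw $(T,\phi)$ uniformly, independently of $W$. Form $W'$ by redrawing the rows $\phi(a)$ conditionally on $(T,\phi)$ being realized. The law of $W'$ has density $Z/\mu$ with respect to that of $W$. Hence
$$
\mathbb P\{Z(W')\le\theta^{-1/2}\mu\}\le\theta^{-1/2}. \tag{A.2}
$$

Let $Z_h$ count the configurations $(T',\phi')$ realized in $W'$ that use exactly $h$ redrawn rows. The heads of these rows form a set $H\subseteq T\cap T'$ on which $\phi'=\phi$. Given $T'$ and $H$, there are at most $(p')_{v-h}\le(p')_v(p'-v)^{-h}$ choices of $\phi'$. Each is realized with probability at most $\rho^{v-h}(J/v)^h$, where $J=|T\cap T'|$. Therefore, for a fixed $h$-set $H\subseteq T$ and a uniform $v$-set $T'$,
$$
\frac{\mathbb EZ_h}\mu\le\binom vh\Big(\frac m{\theta v}\Big)^h\,\mathbb E\big[\mathbf 1\{H\subseteq T'\}(J/v)^h\big].
$$

We have $\mathbb P(H\subseteq T')\le(v/m)^h$. Expand $J^h$ as a sum over $h$ elements of $T$, and sum over one element at a time. It either repeats one of at most $2h$ elements already required to lie in $T'$, or it lies in $T'$ with conditional probability at most $v/m$. Hence
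$$
\mathbb E\big[\mathbf 1\{H\subseteq T'\}J^h\big]\le(v/m)^h(2h+v^2/m)^h .
$$
Using $\binom vh\le(ev/h)^h$, we obtain $\mathbb EZ_h\le\mu(3e/\theta)^h$ for $h>v^2/m$.

By Markov's inequality, $\sum_{h>v^2/m}Z_h\le\theta^{-1/2}\mu$ with probability at least $1-6e\theta^{-1/2}$. Together with (A.2), this shows that, with probability at least $1-(1+6e)\theta^{-1/2}$, some realized configuration uses at most $v^2/m$ redrawn rows. Its other rows belong to $W$. So, with at least this probability, some $v$-set contains $v-\lfloor v^2/m\rfloor$ supports of $W$.

If $v^2<m$, we are done. Otherwise choose such a set as a function of $W$. The number of the other $p'$ supports that it contains is binomial, with mean $p'v\rho\ge\theta v^2/m$. By Chebyshev's inequality, this number is at least $v^2/m$ with probability at least $1-4/\theta$. ∎

## Appendix B Proofs

### B.1 Proof of Proposition 2.1

(i) Any nonzero row can serve as the first pivot, and it then has a single nonzero entry. If all rotations in $\Theta$ agree, every row therefore has at most one nonzero entry in each of them. Conversely, Gram–Schmidt applied to multiples of coordinate vectors gives a signed permutation matrix.

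(ii) The case $m=1$ is trivial. For $m=2$, any nonzero row can be rotated to have a zero, so a sparsest rotation has a nonzero row with a zero entry. After a signed column permutation, this row is a first pivot. Any row with a nonzero second entry is a second pivot.

(iii) Some column $\Lambda q$ of a sparsest rotation has at least $z/m$ zeros. The corresponding rows of $\Lambda$ span a proper subspace. Begin the pivots with a basis of that subspace chosen among these rows. Then $q_m$ is orthogonal to all of them, so $z^\triangle\ge z/m$.

For sharpness, take $\ell$ rows with support $[m]\setminus\{a\}$ for each $a\in[m]$, with values satisfying Lemma A.1. A coordinate direction $q$ gives $\ell$ zeros. Any other $q$ has a support that meets every row, so it gives at most $m-1$ zeros. Thus $z=m\ell$. In a triangular rotation, $q_1$ is proportional to a row, and only one coordinate direction is orthogonal to that row. Hence $z^\triangle\le\ell+(m-1)^2$. ∎

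### B.2 Proof of Theorem 3.1

Put $d=p/m$ and $\tau=m\,d^{-1/(k-2)}$, so that $d(\tau/m)^{k-2}=1$ and $\tau=o(m)$. Since $\tau^2/m=(m^k/p^2)^{1/(k-2)}$, we must show that $s=kp$ w.h.p. and
$$
s^\triangle-kp\asymp_p d(1+\tau^2),\qquad m-f^\triangle\asymp_p1+\tau .
$$

***The sparsest rotation.*** Give the rows heads as in Lemma A.4. For $a\ne b$, the number of rows with head $b$ outside $N(a)$ is binomial with mean $d(m-k)/(m-1)$. Since $d/\log m\to\infty$, Chernoff's inequality and a union bound show that w.h.p. all these counts are at least $1+d/2$, and all $|N(a)|$ are at most $2kd$.

Taking three rows with each head gives three disjoint invertible submatrices, by Lemma A.1(i). This proves Assumption 1. Moreover, $|N(V)\setminus N(a)|\ge(1+d/2)(|V|-1)$ for $a\in V$. Summing (A.1) over $j$ gives
$$
\|\Lambda Q\|_0\ge kp+\frac d2(\|Q\|_0-m)\qquad\text{for all }Q\in\mathcal O(m). \tag{B.1}
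$$
So $s=kp$, and only signed permutations attain this value.

***Lower bounds.*** Fix $\varepsilon\in(0,1)$ and put $w=\varepsilon\tau$. The conclusions of Lemma A.3 hold for all $p$ rows with probability at least $1-C\varepsilon$.

Let $\Lambda Q\in\mathcal T$, with pivots $i_1,\dots,i_m$. Let $j^*$ be the first index for which $\{i_1,\dots,i_{j^*}\}$ contains a tight set $I$. It exists because the $m$ pivots involve at most $m$ columns. By Lemma A.2, for each $j\le j^*$, the set $V_j$ contains the component of $\{i_1,\dots,i_j\}$ that contains $S_{i_j}$.

Suppose $w\ge1$, and delete from $I$ every pivot $i_j$ with $|V_j|>w$. Each remaining component is contained in $V_j$, where $i_j$ is its last row in the pivot order. It therefore has at most $w$ columns. By Lemma A.3(ii), more than $w$ pivots were deleted. Thus more than $w$ columns of $Q$ have more than $w$ nonzero entries.

For any $w$, we also have $|V_1|=k\ge3$. Consequently $Q$ has at least $\max\{1,w\}$ columns that are not coordinate directions, and
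$$
\|Q\|_0-m\ge\max\{2,w(w-1)\}\ge(1+w^2)/3 .
$$
With (B.1), and since $\varepsilon$ is arbitrary, this proves both lower bounds.

***A block spanned by pivots.*** Fix a large $K$. Put $p'=\lfloor K^{1-k}p\rfloor$ and $v=\max\{k,\lceil K^4\tau\rceil\}$, and consider the first $2p'$ rows. Lemma A.4 applies with $x\ge K^{3k-7}/2\ge K^2/2$. Lemma A.3(i) applies with $w=K\tau$ and $x\le2/K$. So, for large $m$ and with probability $1-O(1/K)$, these rows contain a tight set $I$ such that $T=S(I)$ satisfies
$$
K\tau<|T|\le v,\qquad |T|\ge k .
$$
By Lemma A.1(i), the rows of $I$ form a basis of $\mathbb R^T$.

***Peeling.*** Condition on $T$. Enlarge it by peeling steps for as long as possible, using the other $p''\ge p/2$ rows. This is the hypergraph identification process of Darling and Norris (2005). We bound the probability that it stops at a set $U\supseteq T$ of size $i<m$.

Put $r=i-|T|$ and $y=p''\binom i{k-1}/\binom mk$. For a constant $c>0$ depending only on $k$,
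$$
my\ge c\,(i/\tau)^{k-2}\,i\ge cKi .
$$
Stopping at $U$ requires a distinct row for each $a\in U\setminus T$, with a support that contains $a$ and lies in $U$. It also requires that none of the other rows, of which there are at least $p''/2$, has exactly one column outside $U$. The probability is at most $y^re^{-(m-i)y/2}$.

For $i\le m/2$, summing over $U$ and using $t^r/r!\le8^re^{t/8}$ gives at most
$$
\frac{(my)^r}{r!}e^{-my/4}\le8^re^{-my/8}\le(8e^{-cK/8})^i .
$$
For $i>m/2$, we have $y\ge c'd$ with $c'>0$. The second requirement alone then bounds the sum over $U$ by $(me^{-c'd/2})^{m-i}$. Summing over $i$, peeling reaches $[m]$ with probability $1-O(e^{-cK/8})-o(1)$.

***Upper bounds.*** Take the rows of $I$ as the first pivots, followed by the peeling rows. Then $\Lambda Q\in\Theta$. The first $|T|$ columns of $Q$ are supported in $T$, and the others are coordinate directions. Hence
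$$
m-f^\triangle\le v,\qquad s^\triangle\le kp+|T|\,|N(T)|\le kp+2kd\,v^2 .
$$
Since $v\le k+K^4\tau$ and the failure probability tends to zero as $K\to\infty$, both upper bounds follow. ∎

### B.3 Proof of Theorem 3.2

Put $\xi=\log\{1/(1-\pi)\}$, and note that $u\to\infty$.

***The sparsest rotation.*** By Chernoff's inequality, w.h.p. $|N(b)\setminus N(a)|\ge3m$ for all $a\ne b$, and every column of $\Lambda$ has $(1+o(1))(1-\pi)p$ zeros. We can assign three distinct rows to each column, which proves Assumption 1 as before. By (A.1), $\|\Lambda q_j\|_0\ge|N(\omega(j))|$, with strict inequality when $|V_j|\ge2$. This proves uniqueness and gives $z=(1+o_p(1))(1-\pi)pm$. It also shows that no column of any rotation has more than $(1+o_p(1))(1-\pi)p$ zeros.

***Construction.*** Let $f=\min\{m,\lfloor u-\sqrt u\rfloor\}$. For each $a\in[m]$, count the rows whose support contains $a$ and no column beyond $\max\{a,m-f\}$. This count is binomial with mean at least
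$$
p\pi(1-\pi)^f\ge\pi me^{\xi\sqrt u}.
$$
W.h.p. all these counts are at least $m$, so we can choose distinct such rows $i_1,\dots,i_m$. The first $m-f$ span $\mathbb R^{[m-f]}$ by Lemma A.1(i), and the others are peeling steps. Thus w.h.p. $f^\triangle\ge f$ and $z^\triangle\ge(1+o(1))(1-\pi)pf$.

***Few columns of $Q$ have small support.*** Put $h=\lceil(\log m)/\xi\rceil$, and call $q_j$ *thin* if $|V_j|\le h$. Set $g=\lfloor\pi m/4\rfloor$ if $u\le\sqrt m$, and $g=\lfloor m^{1/4}\rfloor$ otherwise. In both cases,
$$
\log m=o(g),\qquad\log(ep/g)=(1+o(1))\xi u .
$$

Let $\Lambda Q\in\mathcal T$. If $u>\sqrt m$, the first $g$ columns include at most $g=o(u)$ thin ones. If $u\le\sqrt m$, then $\log p=o(m)$, so w.h.p. every support has size at least $\pi m/2$. The first $g$ pivots then contain no tight set. Lemma A.2 gives $V_j\supseteq S_{i_j}$ for $j\le g$, so none of these columns is thin.

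Let $U$ be the union of the supports of the thin columns with $j>g$. These columns are orthonormal, so there are at most $|U|$ of them. Each is orthogonal to the first $g$ pivots. By Lemma A.1(ii), every column of $\Lambda$ indexed by $U$ has at most $h$ nonzero entries in those $g$ rows.

For a given column and $g$ given rows, this has probability at most
$$
(eg/h)^h(1-\pi)^{g-h}=e^{-(1-o(1))\xi g}.
$$
Fix $\varepsilon>0$ and put $u'=\lceil(1+\varepsilon)u\rceil$. The probability that some $g$ rows and $u'$ columns have this property is at most
$$
(ep/g)^g\,m^{u'}e^{-(1-o(1))\xi gu'}=e^{-(\varepsilon-o(1))\xi gu}\to0 .
$$
So, uniformly over triangular rotations, there are at most $(1+o_p(1))u$ thin columns. Coordinate directions are thin, which gives the upper bound on $f^\triangle$.

***Counting zeros.*** If $|V|>h$, then $p-|N(V)|$ is binomial with mean at most $p/m$. By Markov's inequality applied to its exponential, it exceeds $2p/m+m$ with probability at most $e^{-m}$. A union bound covers all $2^m$ sets $V$. By Lemma A.1(ii), the columns that are not thin then contribute at most $2p+2m^2$ zeros in total. Therefore
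$$
z^\triangle\le(1+o_p(1))(1-\pi)pu+2m^2 .
$$
Combining this with $z^\triangle\le z$ and the construction completes the proof. ∎

### B.4 Proof of Theorem 3.3

By passing to subsequences, we may treat convergence in probability as almost sure convergence.

(i) The estimators are bounded, and $\mathcal T$ is closed. By Assumption 1, every limit point of $\widehat\Lambda$ lies in the compact set of triangular rotations of $\Lambda$. On this set, the $s^\triangle$-th largest absolute entry is continuous and positive. It is therefore bounded away from zero.

(ii) Let $\Delta_n(M)=\mathbb L_n(M)-\mathbb L_n(\widehat S_n)\ge0$, which is well defined w.h.p. For both losses, $\Delta_n(\Sigma)=O_p(1/n)$, and $\Delta_n(M_n)\to0$ implies $M_n\to\Sigma$. By continuity and invariance under column signs, the infimum of (2.1) is the same over $\Theta$ and over $\mathcal T$. Comparison with a sparsest triangular rotation gives
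$$
\Delta_n(\widehat\Lambda\widehat\Lambda^\top+\widehat\Psi)+\sum_{i,a}\mathrm{pen}(|\widehat\Lambda_{ia}|,\gamma_n)\le(c_0s^\triangle+o_p(1))\gamma_n^2 .
$$
The fitted covariance matrix is thus consistent, and every limit point $L$ of $\widehat\Lambda$ is a triangular rotation. Along the corresponding subsequence, each nonzero entry of $L$ eventually contributes $c_0\gamma_n^2$ to the penalty. Hence $\|L\|_0\le s^\triangle$. Without the constraint, the same argument applies with $s$ in place of $s^\triangle$. ∎

### B.5 Proof of Theorem 3.4

The entries of $\Lambda$ are i.i.d., bounded and centered, with some variance $\sigma^2>0$. For a vector $r$ of such entries and a symmetric $M$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$
\mathbb P\big(|r^\top Mr-\sigma^2\mathrm{tr}M|>x\big)\le2\exp\big(-c\min\{x^2/\|M\|_F^2,\ x/\|M\|_{\rm op}\}\big).
$$
Fix an integer $B\ge2$, and put $j_b=\lfloor bm/B\rfloor$ and $J_b=\{j_{b-1}+1,\dots,j_b\}$.

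***A uniform event.*** Fix a sequence $r_1,\dots,r_m$ of distinct rows of $\Lambda$ and a permutation $\omega$ of $[m]$. Let $P_j$ project onto the orthogonal complement of $r_1,\dots,r_{j-1}$. Let $D_b$ project onto the coordinates $\omega(J_b)$. For $b<B$, call $j\in J_b$ *good* if
$$
\|P_jr_j\|_2^2\ge\sigma^2(m-j+1)/2,\qquad\|D_bP_jr_j\|_2^2\le2\sigma^2|J_b| ,
$$
and *bad* otherwise.

The rank of $P_j$ is at least $m-j+1>m/B$, and $\mathrm{tr}(P_jD_bP_j)\le|J_b|$. Given the earlier rows, Hanson–Wright shows that $j$ is bad with probability at most $4e^{-c'm/B}$. Put $g=\lceil\sqrt{m\log p}\rceil=o(m)$. There are at most $p^{2m}$ choices of the sequence and the permutation, and
$$
p^{2m}2^m(4e^{-c'm/B})^g\to0 .
$$
So w.h.p. every choice has at most $g$ bad indices.

***Comparison with Gram–Schmidt.*** Let $Q$ attain the minimum in (3.1), and let $r_j$ now be the row of $\Lambda$ at the $j$-th pivot of $\widehat\Lambda$. For some deterministic positive $\delta\to0$, w.h.p.
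$$
\sum_{l>j}(r_j^\top q_l)^2\le\delta m\qquad\text{for all }j. \tag{B.2}
$$
For $b<B$, let $\Pi_b$ and $\Pi_b^0$ project onto the spans of $q_1,\dots,q_{j_b}$ and of $r_1,\dots,r_{j_b}$, respectively. Let $A$ have the rows $r_j^\top/\sqrt m$ for the good $j\le j_b$.

The determinant of $AA^\top$ is the product of the squared distances from each row of $A$ to the span of the earlier ones. Goodness and boundedness therefore give $\det(AA^\top)\ge e^{-Cm}$ and $\mathrm{tr}(AA^\top)\le Cm$, where $C$ depends on $B$ and on the law of the entries. Since $\log x\le x$, at most $2Cm/\log(\delta^{-1/2})=o(m)$ eigenvalues of $AA^\top$ are below $\sqrt\delta$.

Let $\Gamma$ project onto the eigenvectors of $A^\top A$ with eigenvalue at least $\sqrt\delta$. Then $\Gamma\preceq\Pi_b^0$ and $\mathrm{tr}\,\Gamma\ge j_b-o(m)$. By (B.2),
$$
\mathrm{tr}\{\Gamma(I_m-\Pi_b)\}\le\delta^{-1/2}\|A(I_m-\Pi_b)\|_F^2\le\sqrt\delta\,m .
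$$
It follows that
$$
\|\Pi_b-\Pi_b^0\|_F^2\le2j_b-2\,\mathrm{tr}(\Gamma\Pi_b)=o(m). \tag{B.3}
$$

***Distance from signed permutations.*** The matrix $\Pi_b^0-\Pi_{b-1}^0$ is the sum, over $j\in J_b$, of the projections onto $P_jr_j$. Each good $j$ contributes at most $4|J_b|/(m-j+1)$ to $\mathrm{tr}\{D_b(\Pi_b^0-\Pi_{b-1}^0)\}$, and each bad $j$ at most one. By (B.3) and $\|D_b\|_F\le\sqrt m$, uniformly in $\omega$,
$$
\sum_jQ_{\omega(j),j}^2\le|J_B|+\sum_{b<B}\mathrm{tr}\{D_b(\Pi_b-\Pi_{b-1})\}\le\frac{1+4\log B}{B}\,m+o(m).
$$
As $B$ is arbitrary, the Cauchy–Schwarz inequality gives $\max_{R\in\mathcal P(m)}|\mathrm{tr}(R^\top Q)|=o_p(m)$. Hence $\|Q-R\|_F^2=(2+o_p(1))m$, uniformly in $R$.

Finally, the rows of $\Lambda$ are independent and sub-Gaussian with covariance $\sigma^2I_m$. Therefore $\|\Lambda^\top\Lambda/p-\sigma^2I_m\|_{\rm op}=O_p(\sqrt{m/p})$ (Vershynin, 2018, Theorem 4.6.1). This gives $\|\Lambda\|_F^2=(1+o_p(1))\sigma^2pm$ and, uniformly in $R$,
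$$
\|\Lambda(Q-R)\|_F^2=(2+o_p(1))\sigma^2pm .
$$
By (3.1), $\|\widehat\Lambda-\Lambda Q\|_F=o_p(\sqrt{pm})$, and the result follows from the triangle inequality. ∎
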